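# One-bit Compressed Sensing using Generative Models: Optimal Recovery Under Measurement Matrix Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a signal from a generative model can be recovered from one-bit Gaussian measurements when the decoder's copy of the measurement matrix is wrong. Kafle, Joseph, and Varshney observed that their correlation-based algorithm tolerates such errors well, but their guarantees assume an exact matrix. Let $m$ be the number of measurements, $K$ the complexity of the generator, and $(1+\lambda)/2$ the probability that a sign is correct. If the matrix error has spectral norm at most $\nu\sqrt m$, we show that the minimax reconstruction error is of order

$$\frac{K}{\lambda^2m}+\frac{\sqrt\nu}{\lambda}\Big(\frac Km\Big)^{1/4}+\frac{\nu}{\lambda}.$$

The middle term shows that sampling error and matrix error do not simply add. When $\sqrt{K/m}\ll\nu\ll\lambda$, the correlation-based algorithm has worst-case error $(1+o(1))\sqrt{2\pi}\,\nu/\lambda$, and no decoder with outputs in the generator's range can improve even this constant. When $\nu\ll\sqrt{K/m}\ll\lambda$, it can be improved by an unbounded factor. We give a decoder that attains the optimal order in every regime without knowing $\nu$.

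## I. Introduction

One-bit compressed sensing (CS) recovers the direction of a signal from the signs of its linear measurements. A generative model reduces the number of measurements needed by restricting the search to the range of a neural network. Kafle, Joseph, and Varshney [1] carry out this search by minimizing a squared norm minus a correlation with the observed signs. They prove error bounds with and without random sign flips.

Their experiments also consider a setting that their theory does not cover: the signs are produced by a matrix $A$, but the algorithm is given $A+\Delta$. With Gaussian $\Delta$, their method was the most robust of those tested. This raises the question of how much more robust any algorithm could be. We answer it for worst-case perturbations of bounded spectral norm.

### A. Related Literature

Recovery guarantees for generative priors go back to Bora et al. [2]. With an exact matrix and noiseless signs, consistent reconstruction has error of order $K/m$ up to logarithms, for both sparse vectors [3] and generative models [4]. Related fast rates under bounded label noise appear in [5]. The algorithm in [1] projects a linear estimate onto the generator's range. Estimators of this type were analyzed in [6], [7], and have error of order $\sqrt{K/m}$. Adversarial sign flips are treated in [4], [6], [8].

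Recent work gives lower bounds for approximately sparse signals [9], instance-optimal recovery [10], and guarantees for posterior sampling [11]. To our knowledge, the optimal error under worst-case matrix uncertainty has not been determined, even when the prior is a subspace.

Matrix uncertainty has been studied for linear measurements [12], and for sign measurements with independent Gaussian perturbations [13]. Our model is closest to estimation under Wasserstein perturbations [14], [15], in which an adversary may move every sample slightly. The distinctive feature here is that the signal determines a discontinuity in the distribution of the data.

We use several established ideas. Estimation by pairwise tests is due to Le Cam and Birgé; see [16]. Restricting attention to samples near a separating hyperplane appears in [17], [18]. Our sharp lower bound uses the dynamic view of transport [19], [20], and our generator uses sawtooth functions as in [21], [22].

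### B. Our Contributions

- *Lower bound:* We prove the three-term lower bound for every decoder. Perturbations of rank two suffice (Theorem 1).
- *Algorithm development:* We construct a decoder that matches this bound, allows representation error, and does not need to know the size of the perturbation (Theorem 2).
- *Sharp constant:* We prove that the sensitivity of the algorithm in [1] to matrix errors is asymptotically the smallest possible (Theorem 3). We then identify when that algorithm is minimax optimal (Corollary 1).

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max\{t,0\}$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$. The symbols $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

## II. System Model and the Reconstruction Algorithms

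Let $x^*\in\mathbb R^n$ be a unit vector, with $n\ge2$. The decoder receives

$$y=\eta\odot\operatorname{sign}(Ax^*),\qquad A'=A+\Delta,\qquad \|\Delta\|\le\nu\sqrt m. \tag{1}$$

The signs $\eta_i$ are independent of each other and of $A$, and equal $1$ with a known probability $\alpha>1/2$. We put $\lambda=2\alpha-1$ and denote the rows of $A$ and $A'$ by $a_i$ and $a_i'$. A *perturbation rule of level $\nu$* is a possibly randomized choice of $\Delta$, depending on $(x^*,A,y)$, that always satisfies (1).

The generator is a map $G:\mathbb R^s\to\mathbb R^n$. Its range and the representation error are

$$\mathcal S=\{G(z):\|z\|\le r\},\qquad \rho=\min_{x\in\mathcal S}\|x-x^*\|.$$

The *correlation decoder* is the algorithm of [1, Corollary 2] run with the perturbed matrix. It minimizes

$$\|x\|^2-\frac{\sqrt{2\pi}}{\lambda m}\,y^{\mathsf T}A'x\qquad\text{over }x\in\mathcal S. \tag{2}$$

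Our *windowed decoder* uses a set $\mathcal T$ of at most $e^K$ unit vectors, specified in Section III. For distinct $u,v\in\mathcal T$, let

$$D=\|u-v\|,\quad e_1=\frac{u-v}{D},\quad e_0=\frac{u+v}{\|u+v\|},\quad h=\min\Big\{1,\frac{c_1\lambda^2mD^2}{K}\Big\},$$

where $c_0=1/400$ and $c_1=c_0^2/32$. If $u=-v$, take any unit vector $e_0\perp e_1$, the same for both orders of the pair. With $\operatorname{clip}$ denoting projection onto $[-1,1]$, define

$$\psi_{uv}(a)=\Big(1-\frac{|a^{\mathsf T}e_0|}{h}\Big)_+\operatorname{clip}(a^{\mathsf T}e_1),\qquad T_{uv}=\frac1m\sum_{i=1}^m y_i\psi_{uv}(a_i'). \tag{3}$$

Then $T_{uv}=-T_{vu}$, and a positive value favors $u$. Let $\operatorname{rad}(u)$ be the largest distance $\|u-v\|$ with $T_{uv}\le0$, or zero if there is no such $v$. The decoder finds $\hat u\in\mathcal T$ minimizing $\operatorname{rad}$ and returns a point of $\mathcal S$ nearest to $\hat u$.

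## III. Theoretical Analysis: Error Bounds

We work under the following assumptions.

*Assumption 1:* The generator has $d$ layers, at most $N$ nodes per layer including the input and output, and $L$-Lipschitz activations. The entries of its weight matrices are bounded by $w_{\max}$.

*Assumption 2:* The unit vector $x^*$ is fixed before $A$ is drawn.

*Assumption 3:* The entries of $A$ are independent $\mathcal N(0,1)$ variables.

We use unit variance, rather than the variance $1/m$ stated in [1], because the constant in (2) is calibrated to that scaling. Thus $\nu$ is a relative error. Set

$$K=s\log\big(3Nm\max\{1,r(LNw_{\max})^d\}\big),\qquad \mathcal R(k)=\frac{k}{\lambda^2m}+\frac{\sqrt\nu}{\lambda}\Big(\frac km\Big)^{1/4}+\frac\nu\lambda.$$

By Lemma 1, $\mathcal S$ has a $1/(Nm)$-cover $\mathcal T_0$ with at most $e^K$ points. We obtain $\mathcal T$ by normalizing these points, replacing zero by any unit vector.

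Our main lower bound is as follows.

**Theorem 1.** *Suppose that Assumptions 2–3 hold, $d\ge2$, and $n=N\ge C(sd)^2$. For all $m$, $\nu$, and $\lambda$, there is a ReLU generator with an affine output layer, satisfying Assumption 1 with $L=r=1$ and $w_{\max}=N$, that has the following property. For every decoder, there are a unit vector $x^*\in\mathcal S$ and a perturbation rule of level $\nu$ such that, with probability at least $1/2$,*

$$\|\hat x-x^*\|\ge c\min\{1,\mathcal R(sd\log N)\}.$$

*The perturbation has rank at most two and satisfies $\|\Delta\|_F\le\nu\sqrt m$. For the linear generator $G(z)=(z,0)$ with $s\ge65$ and $r=1$, the same conclusion holds with $\mathcal R(s)$.*

*Proof:* See Appendix B.

The windowed decoder attains this bound.

**Theorem 2.** *Suppose that Assumptions 1–3 hold. With probability at least $1-2e^{-K}$, simultaneously for all $\nu\ge0$ and all $\Delta$ satisfying (1), the windowed decoder obeys*

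$$\|\hat x-x^*\|\le21\rho+C\,\mathcal R(K).$$

*Proof:* See Appendix C.

### A. The Sharp Constant for the Correlation Decoder

A standard projection argument, in the manner of [7], extends the analysis of (2) to perturbed matrices.

**Proposition 1.** *Suppose that Assumptions 1–3 hold. With probability at least $1-2e^{-K}$, for every $\Delta$ satisfying (1), every $\hat x$ that minimizes (2) to within additive $\delta$ obeys*

$$\|\hat x-x^*\|\le\rho+\sqrt\delta+\sqrt{2\pi}\,\frac\nu\lambda+\frac C\lambda\sqrt{\frac Km}.$$

*If $\mathcal S$ is convex and $\delta=0$, then $\sqrt{2\pi}$ can be replaced by $\sqrt{\pi/2}$.*

*Proof:* See Appendix D.

The correlation decoder uses only the mean of the vectors $y_ia_i'$. One might expect to improve its constants by using their whole distribution. The next theorem rules this out.

**Theorem 3.** *Suppose that Assumptions 2–3 hold. Let $0<\gamma<1$ and*

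$$\beta=(1-\gamma)\sqrt{\pi/2}\;\nu/\lambda\in(0,\pi/4].$$

*Let $x_+,x_-$ be any unit vectors at angle $2\beta$. For every decoder, there are $x^*\in\{x_+,x_-\}$ and a perturbation rule of level $\nu$ such that*

$$\mathbb P\{\|\hat x-x^*\|\ge\sin\beta\}\ge\frac12-\frac{12}{\gamma^2m}.$$

*If the decoder's outputs lie in the range of the generator $G(z)=(z)_+x_++(-z)_+x_-$, then $\sin\beta$ can be replaced by $\sin2\beta$.*

*Proof:* See Appendix E.

To combine these results, consider all generators satisfying Assumption 1 with $L=r=1$ and $w_{\max}=n=N$. Say that a method *guarantees error $E$* if its error is at most $E$ with probability at least $2/3$, for every such generator, every unit $x^*\in\mathcal S$, and every rule of level $\nu$. Let $\mathcal E^*$ be the infimum of the errors guaranteed by methods with outputs in $\mathcal S$. Let $\mathcal E_{\rm cor}$ be the corresponding infimum for exact minimization of (2).

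**Corollary 1.** *Let $d\ge2$, $N\ge C(sd)^2$, and $K_0=sd\log N$. If $\nu\le\lambda$ and $K_0/\lambda^2\le m\le N^d$, then*

$$\mathcal E^*\asymp\mathcal R(K_0),\qquad \mathcal E_{\rm cor}\asymp\frac{\sqrt{K_0/m}+\nu}{\lambda}.$$

*If also $\sqrt{K_0/m}=o(\nu)$ and $\nu=o(\lambda)$, then both quantities equal $(1+o(1))\sqrt{2\pi}\,\nu/\lambda$.*

*Proof:* See Appendix F.

### B. Discussion

For noiseless signs, Corollary 1 gives three regimes, up to constants.

| Matrix uncertainty | Optimal error | Correlation decoder |
|---|---|---|
| $\nu\le(K/m)^{3/2}$ | $K/m$ | $\sqrt{K/m}$ |
| $(K/m)^{3/2}\le\nu\le\sqrt{K/m}$ | $\sqrt\nu\,(K/m)^{1/4}$ | $\sqrt{K/m}$ |
| $\sqrt{K/m}\le\nu\le1$ | $\nu$ | $\nu$ |

The middle regime has a geometric explanation. With $\lambda=1$, the vectors $y_ia_i$ fill a half-space, and the fast rate $K/m$ comes from locating its boundary. To conceal a rotation by an angle $\beta$, the adversary can move the boundary back and spread the displaced mass over a window of width $h$. This costs $\nu^2\asymp\beta^2h$ and leaves information of order $m\beta^2/h$ in the data. Equating that information to $K$ gives $\beta\asymp\sqrt\nu\,(K/m)^{1/4}$. The statistic (3) uses a window of the same order.

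The upper bound allows a spectral-norm budget, while the lower bound respects a Frobenius-norm budget. The optimal order is therefore the same for both norms. The lower bounds concern worst-case perturbations. They do not apply to the independent Gaussian perturbations simulated in [1], which act like noise added before quantization.

### C. Comparison With the Results in [4] and [8]

Take $\lambda=1$. For a fixed unit vector $x$, an expected fraction $O(h)$ of the rows satisfy $|a_i^{\mathsf T}x|\le h$. A perturbation moves at most a fraction $\nu^2/h^2$ of these inner products by more than $h$. Matrix uncertainty can therefore be treated as a fraction $O(\nu^{2/3})$ of adversarial sign flips. Guarantees of the type in [4], [8] then give error at best of order $K/m+\nu^{2/3}$.

This loss is real for sign consistency. Let $u$ be at angle $\beta=\nu^{2/3}/2$ from $x^*$, with $\nu\le1$. Rotate by $\beta$, in the plane of $x^*$ and $u$, only those rows on which the two vectors have different signs. Then $y=\operatorname{sign}(A'u)$ exactly, while

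$$\mathbb E\|\Delta\|_F^2\le2m\beta^3/\pi=m\nu^2/(4\pi).$$

Taking the better of $K/m+\nu^{2/3}$ and Proposition 1 is still suboptimal. At $\nu=(K/m)^{3/4}$, both give $(K/m)^{1/2}$, whereas the optimal error is $(K/m)^{5/8}$.

The example also shows that it matters which matrix is Gaussian. If the decoder held $A$ and the device used $A'$, then $u$ and $x^*$ would be indistinguishable, forcing an error of order $\nu^{2/3}$.

## IV. Conclusion

We determined the minimax error of one-bit CS with generative models under worst-case matrix uncertainty. The algorithm of [1] is optimal, including its constant, once the uncertainty dominates $\sqrt{K/m}$ and remains small relative to $\lambda$. Below that level, Theorems 1 and 2 give the order of the possible improvement. Our decoder searches an exponentially large cover. Attaining its rate efficiently, given a projection oracle for the generator, remains open.

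## Appendix A: Toolbox

We use the Hoeffding, Bernstein, and Chernoff inequalities [23], together with the following results.

**Lemma 1** ([2], [23]). *Under Assumption 1, $\mathcal S$ has a $1/(Nm)$-cover with at most $e^K$ points.*

Indeed, $G$ is $(LNw_{\max})^d$-Lipschitz, and the latent ball has a $\tau$-cover with at most $(1+2r/\tau)^s$ points.

**Lemma 2** (Fano's inequality; see [24]). *Let $v$ be uniform on a finite set, and given $v$, let $Z$ have law $Q_v^{\otimes m}$. Suppose that, for each fixed value of $Z$, an event holds for at most a fraction $\pi_0$ of the values of $v$. For any law $Q_0$, the event has probability at most*

$$\frac{m\max_v\chi^2(Q_v\|Q_0)+\log2}{\log(1/\pi_0)}.$$

**Lemma 3** (Superposition principle [20, Theorem 8.2.1]). *Let $(\mu_\tau)_{0\le\tau\le\beta}$ be a weakly continuous family of probability measures on $\mathbb R^2$. Let $V_\tau$ be a Borel vector field with $\int_0^\beta\!\int\|V_\tau\|^2d\mu_\tau\,d\tau<\infty$. Suppose that*

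$$\frac{d}{d\tau}\int f\,d\mu_\tau=\int\nabla f^{\mathsf T}V_\tau\,d\mu_\tau$$

*for all smooth compactly supported $f$. Then there is a random absolutely continuous path with $b(\tau)\sim\mu_\tau$ for every $\tau$ and $\dot b(\tau)=V_\tau(b(\tau))$ for almost every $\tau$.*

**Lemma 4.** *Consider two nonnegative densities of equal total mass on an interval. If their distribution functions differ by at most $a$, and one density is at least $a'>0$, then their quantile coupling moves points by at most $a/a'$.*

*Proof:* Let $F_1$ belong to the density bounded below. If $F_1(t)=F_2(t')$, then $a'|t-t'|\le|F_1(t)-F_1(t')|=|F_2(t')-F_1(t')|\le a$. ∎

Let $P_x$ be the law with density $1+\lambda\operatorname{sign}(b^{\mathsf T}x)$ with respect to the standard Gaussian measure. The next lemma converts couplings into matrix perturbations.

**Lemma 5.** *Let $(b,b')$ be a coupling of $P_{x^*}$ and a law $Q$. There is a perturbation whose rows are, up to sign, independent copies of $b'-b$, and for which the vectors $y_ia_i'$ have joint law $Q^{\otimes m}$. The vector $y$ is uniform and independent of them.*

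*Proof:* With $b_i=y_ia_i$, the pair $(b_i,y_i)$ has density $\frac12(1+\lambda\operatorname{sign}(b_i^{\mathsf T}x^*))$ with respect to Gaussian measure times counting measure. Hence $b_i\sim P_{x^*}$ is independent of the uniform sign $y_i$. Draw each $b_i'$ conditionally on $b_i$ from the coupling, and set $a_i'=y_ib_i'$. ∎

To obtain a rule of level $\nu$, we replace this perturbation by zero whenever it exceeds the budget. The probability of any event changes by at most the probability of this replacement.

## Appendix B: Proof of Theorem 1

The proof has three steps.

- **[A]** We give three ways of concealing a small rotation of the signal.
- **[B]** We apply them to a cube of signals and use Fano's inequality.
- **[C]** We place the cube in the range of a generator.

### A. Concealing a Rotation

Fix a unit vector $e_0$ and $0<\beta\le1/2$. For a unit vector $e\perp e_0$, put $x=e_0\cos\beta+e\sin\beta$. The *cost* of a coupling is $\mathbb E\|b'-b\|^2$.

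**Lemma 6.** *In each case below, there are a law $Q_0$ not depending on $e$ and a coupling of $P_x$ with a law $Q_x$. The coupling moves points only parallel to the plane of $e_0$ and $e$.*

1. *The cost is zero and $\chi^2(Q_x\|Q_0)\le7\lambda^2\beta$.*
2. *For any given $h\in[2\beta,1]$, the cost is at most $8\lambda^2\beta^2h$ and $\chi^2(Q_x\|Q_0)\le2\lambda^2\beta^2/h$.*
3. *The cost is at most $32\lambda^2\beta^2$ and $Q_x=Q_0$.*

*Proof:* Write $p=b^{\mathsf T}e_0$ and $t=b^{\mathsf T}e$.

*Case 1.* Let $Q_x=P_x$ and $\theta=\tan\beta\le1.1\beta$. Give $Q_0$ the density $1+\lambda\omega(p)$ with respect to Gaussian measure, where $\omega(p)=\operatorname{sign}(p)(1-e^{-|p|/\theta})$. This density is at least $e^{-|p|/\theta}$. Under Gaussian measure and given $p$, the signs of $p+\theta t$ and $p$ differ with probability $\bar\Phi(|p|/\theta)$. Therefore

$$\chi^2(Q_x\|Q_0)=\lambda^2\,\mathbb E\frac{(\operatorname{sign}(p+\theta t)-\omega(p))^2}{1+\lambda\omega(p)}\le2\varphi(0)\lambda^2\theta\int_0^\infty\big(e^{-u}+4e^u\bar\Phi(u)\big)du.$$

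Since $\int_0^\infty e^u\bar\Phi(u)\,du\le\mathbb Ee^t=\sqrt e$, the right side is at most $7\lambda^2\beta$.

For the other cases, take $Q_0=P_{e_0}$ and use polar coordinates in the $(p,t)$ plane. Under $P_x$, the angle, the radius, and the component orthogonal to the plane are independent. The last two have their Gaussian laws, so the squared radius has mean $2$. The angle $\vartheta\in(-\pi,\pi)$ has density

$$f_\beta(\vartheta)=\frac{1+\lambda\operatorname{sign}\cos(\vartheta-\beta)}{2\pi},\qquad f_\beta=f_0+\frac\lambda\pi\big(\mathbf 1_{(\pi/2,\,\pi/2+\beta)}-\mathbf 1_{(-\pi/2,\,-\pi/2+\beta)}\big).$$

We change only the angle. The cost is then at most $2\mathbb E(\vartheta'-\vartheta)^2$.

*Case 2.* Give the new angle the density

$$g=f_0+\frac{\lambda\beta}{\pi h}\big(\mathbf 1_{(\pi/2-h,\,\pi/2)}-\mathbf 1_{(-\pi/2,\,-\pi/2+h)}\big).$$

It agrees with $f_\beta$ outside the disjoint intervals $I_+=(\pi/2-h,\pi/2+\beta)$ and $I_-=(-\pi/2,-\pi/2+h)$. On each interval, the two densities have equal mass, and their distribution functions differ by at most $\lambda\beta/\pi$. Moreover, $f_\beta\ge1/(2\pi)$ on $I_+$, and $g\ge1/(2\pi)$ on $I_-$ because $h\ge2\beta$.

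By Lemma 4, the angle moves by at most $2\lambda\beta$. It moves with probability at most $(2h+\beta)/\pi\le h$, which gives the stated cost. Also, $g$ differs from $f_0$ only where $f_0=(1+\lambda)/(2\pi)$, so

$$\chi^2(Q_x\|Q_0)=2h\Big(\frac{\lambda\beta}{\pi h}\Big)^2\frac{2\pi}{1+\lambda}\le\frac{2\lambda^2\beta^2}{h}.$$

*Case 3.* If $\lambda\ge1/2$, rotate by $-\beta$. Otherwise, $f_0\ge1/(4\pi)$, and we apply Lemma 4 to $f_\beta$ and $f_0$ with $a=\lambda\beta/\pi$. In either case the angle moves by at most $4\lambda\beta$. ∎

### B. Reduction to a Cube

For $64\le k<n$, consider the unit vectors

$$x_v=\big(\cos\beta,\ v\sin\beta/\sqrt k,\ 0\big),\qquad v\in\{\pm1\}^k, \tag{4}$$

and let $e_0$ be the first coordinate vector. We choose $\beta$ and a case of Lemma 6 so that

$$\text{cost}\le\nu^2/4,\qquad m\chi^2(Q_{x_v}\|Q_0)\le k/64. \tag{5}$$

Denote the three terms of $\mathcal R(k)$ by $t_1,t_2,t_3$.

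- If $t_1$ is largest, use Case 1 with $\beta=\min\{1,t_1\}/448$.
- If $t_3$ is largest, use Case 3 with $\beta=\min\{1,t_3\}/12$.
- If $t_2$ is largest, put $h=\nu\sqrt{m/k}$. The identities $t_2^2=ht_1$ and $t_3^2=ht_2^2$ give $t_2\le h\le1$. Use Case 2 with $\beta=t_2/12$. Its cost is at most $\nu^2/18$, and $m\chi^2\le k/72$.

Thus (5) holds with $\beta\ge c\min\{1,\mathcal R(k)\}$.

Draw $v$ uniformly, set $x^*=x_v$, and apply Lemma 5. If $x_v$ and $x_{v'}$ both lie within $\frac12\sin\beta$ of a given point, then $v^{\mathsf T}v'\ge k/2$. By Hoeffding's inequality, such a ball contains at most a fraction $e^{-k/8}$ of the cube. Condition on $y$ and on the decoder's randomness, which are independent of $v$ and the vectors $y_ia_i'$. Lemma 2 gives

$$\mathbb P\{\|\hat x-x_v\|\le\tfrac12\sin\beta\}\le\frac{k/64+\log2}{k/8}<\frac14.$$

By (5) and Markov's inequality, $\|\Delta\|_F>\nu\sqrt m$ has probability at most $1/4$. Replace $\Delta$ by zero on that event. For some $v$, the error then exceeds $\frac12\sin\beta$ with probability at least $1/2$. All rows of $\Delta$ lie in one plane, so its rank is at most two.

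Taking $k=s-1$ proves the claim for the linear generator.

### C. Construction of the Generator

Let $q=2^l$ be the largest power of two with $4q\le\sqrt N$. List $\{\pm1\}^l$ as $v^{(1)},\dots,v^{(q)}$. Define $F$ and $B$ on $[0,2q]$ by linear interpolation of $F(0)=0$, $B(0)=0$, and

$$F(2i-1)=0,\quad F(2i)=2q,\quad B(2i-1)=B(2i)=v^{(i)}\qquad(1\le i\le q).$$

Both functions are linear combinations of the $2q$ ReLUs $(t-j)_+$, $0\le j<2q$, with coefficients bounded by $4q$.

For each latent coordinate $z_i$, start from $t=2q\sqrt s\,z_i$. In each of the $d-1$ hidden layers, record $B(t)$ and replace $t$ by $F(t)$. A recorded coordinate $B_j\ge-1$ is carried forward by one ReLU per layer, holding $B_j+1$.

The function $F$ maps each interval $[2i-1,2i]$ onto $[0,2q]$. By backward induction, every sequence of $d-1$ sign vectors is recorded for some $z_i\in[0,1/\sqrt s]$. Thus the vector $U(z)$ of all records takes every value in $\{\pm1\}^k$ on the unit ball, where

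$$k=sl(d-1)\asymp sd\log N.$$

Also, $U(0)=0$. Set $G(z)=(\cos\beta,\ U(z)\sin\beta/\sqrt k,\ 0)$. Its range contains (4). For $N\ge C(sd)^2$ with $C$ large enough, we have $64\le k<N$, the hidden widths are at most $2qs+k\le N$, and all weights are at most $N$. ∎

## Appendix C: Proof of Theorem 2

Let $u\in\mathcal T$ be nearest to $x^*$, and put $\rho'=\|u-x^*\|$. Normalization at most doubles the distance to a unit vector, so $\rho'\le2\rho+2/m$. Consider $v\in\mathcal T$ with

$$D=\|u-v\|\ge\max\{4\rho',\ K/(c_1\lambda^2m)\}. \tag{6}$$

Since $D\le2$, this gives $D/2\le h\le1$ and $hm\ge3K$. Let $T^0$ be the statistic (3) computed with $A$ in place of $A'$. We bound its mean, its fluctuation, and its perturbation, and then analyze the selection rule.

### A. Mean of the Statistic

For a standard Gaussian vector $a$, put $p=a^{\mathsf T}e_0$ and $t=a^{\mathsf T}e_1$. Decompose $x^*=x_0e_0+x_1e_1+x_\perp$ orthogonally. The vector $u$ lies in the plane of $e_0,e_1$ and has $u^{\mathsf T}e_1=D/2$. Hence (6) gives $x_1\ge D/4$ and $\|x_\perp\|\le D/4$.

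The variable $\omega=x_0p+a^{\mathsf T}x_\perp$ and the coordinate $p$ are independent of $t$. Averaging over the sign of $t$ yields

$$\mathbb ET^0=\lambda\,\mathbb E\big[(1-|p|/h)_+\min\{|t|,1\}\,\mathbf 1\{x_1|t|>|\omega|\}\big].$$

The integrand is nonnegative. It is at least $1/2$ when $|p|\le D/4$, $|a^{\mathsf T}x_\perp|\le D/4$, and $|t|>2$. These independent events have probabilities at least $0.17D$, $0.68$, and $0.045$. Therefore $\mathbb ET^0\ge c_0\lambda D$.

### B. Sampling Fluctuation

Each summand of $T^0$ is bounded by one and has second moment at most $\mathbb P\{|p|\le h\}\le h$. Since $c_0\lambda D/2\le h$, Bernstein's inequality gives

$$\mathbb P\{T^0<c_0\lambda D/2\}\le\exp\Big(-\frac{c_0^2\lambda^2D^2m}{16h}\Big)\le e^{-2K}.$$

The set $I=\{i:|a_i^{\mathsf T}e_0|\le2h\}$ has expected size at most $2hm$. Chernoff's inequality gives $\mathbb P\{|I|>4hm\}\le e^{-2hm/3}\le e^{-2K}$. Hence, with probability at least $1-2e^{-K}$, every $v$ satisfying (6) has

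$$T^0\ge c_0\lambda D/2,\qquad |I|\le4hm. \tag{7}$$

This event does not involve $\nu$ or $\Delta$.

### C. Effect of the Perturbation

The $i$th summand changes by at most $|(\Delta e_0)_i|/h+|(\Delta e_1)_i|$. By Cauchy–Schwarz and (7), the indices in $I$ change the statistic by at most $4\nu/\sqrt h$.

Outside $I$, the original summand is zero. It stays zero unless $|(\Delta e_0)_i|>h$, which happens for at most $m\nu^2/h^2$ indices. Thus

$$|T_{uv}-T^0|\le4\nu/\sqrt h+\nu^2/h^2.$$

Suppose additionally that $D\ge\mathcal R(K)/c_1$. Then

$$\frac{\nu}{\sqrt h}=\max\Big\{\nu,\ \frac{\nu\sqrt{K/m}}{\sqrt{c_1}\,\lambda D}\Big\}\le c_1\lambda D,\qquad \frac{\nu^2}{h^2}\le\frac{c_1^2\lambda^2D^2}{h}\le2c_1^2\lambda D.$$

The total change is at most $6c_1\lambda D<c_0\lambda D/2$, so $T_{uv}>0$.

### D. Selection and the Desired Bound

We have shown that $\operatorname{rad}(u)\le\max\{4\rho',\mathcal R(K)/c_1\}$. If $\hat u\ne u$, one of $T_{u\hat u}$ and $T_{\hat uu}$ is nonpositive. Consequently,

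$$\|\hat u-u\|\le\max\{\operatorname{rad}(u),\operatorname{rad}(\hat u)\}=\operatorname{rad}(u).$$

Projection onto $\mathcal S$ now gives

$$\|\hat x-x^*\|\le\rho+2\|\hat u-x^*\|\le21\rho+20/m+2\mathcal R(K)/c_1.$$

Since $1/m\le\mathcal R(K)$, the proof is complete. ∎

## Appendix D: Proof of Proposition 1

Put

$$\zeta=\frac{\sqrt{\pi/2}}{\lambda m}A^{\mathsf T}y-x^*,\qquad \xi=\frac{\sqrt{\pi/2}}{\lambda m}\Delta^{\mathsf T}y.$$

The objective (2) equals $\|x\|^2-2x^{\mathsf T}(x^*+\zeta+\xi)$, and $\|\xi\|\le\sqrt{\pi/2}\,\nu/\lambda$.

We have $\mathbb E[y_ia_i]=\lambda\sqrt{2/\pi}\,x^*$, so $\mathbb E\zeta=0$. For each unit vector $e$, the variable $y_ia_i^{\mathsf T}e$ is sub-Gaussian with a universal constant. Thus $|\zeta^{\mathsf T}e|\le\epsilon_0$ with probability at least $1-e^{-2K}$, where $\epsilon_0=C\lambda^{-1}\sqrt{K/m}$ and $C\ge2$.

Let $\bar x\in\mathcal S$ be nearest to $x^*$. Apply this bound to the directions from $\bar x$ to the points of $\mathcal T_0$, and to the $n\le e^K$ coordinate vectors. With probability at least $1-2e^{-K}$, we get $\|\zeta\|\le\sqrt N\epsilon_0$ and, for every $x\in\mathcal S$,

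$$\zeta^{\mathsf T}(x-\bar x)\le\epsilon_0\|x-\bar x\|+2\epsilon_0/m\le\epsilon_0\|x-\bar x\|+\epsilon_0^2.$$

Write $E=\|\hat x-x^*\|$ and $\kappa=\|\xi\|+\epsilon_0$. Comparing the objective at $\hat x$ and $\bar x$ gives

$$E^2\le\rho^2+2\kappa(E+\rho)+2\epsilon_0^2+\delta.$$

Completing squares yields $E\le\rho+2\kappa+\sqrt2\,\epsilon_0+\sqrt\delta$, which is the first claim.

If $\mathcal S$ is convex, the exact minimizer is the projection of $x^*+\zeta+\xi$ onto $\mathcal S$, and this projection is $1$-Lipschitz. Apply the first claim with $\Delta=0$ and add $\|\xi\|$. ∎

## Appendix E: Proof of Theorem 3

Rotating $x$ at unit speed moves the mean of $P_x$ at speed $\lambda\sqrt{2/\pi}$. We show that the whole distribution can be transported with no larger root-mean-square speed in any direction. We then convert this transport into a perturbation.

### A. The Velocity Field

Let $\mu_0$ have density $(1+\lambda\operatorname{sign}p)\varphi(p)\varphi(t)$ on $\mathbb R^2$. Let $\mu_\tau$ be its image under the rotation $O_\tau$ through angle $\tau$. The velocity field of rigid rotation is $J(p,t)=(-t,p)$. Using the Mills ratio $M=\bar\Phi/\varphi$, define instead

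$$V(p,t)=\lambda\sqrt{2/\pi}\,\big(-t\operatorname{sign}(p)M(|p|),\ 1\big).$$

In each open half-plane $\pm p>0$, the field

$$\varphi(p)\varphi(t)V=\lambda\sqrt{2/\pi}\,\big(-t\varphi(t)\operatorname{sign}(p)\bar\Phi(|p|),\ \varphi(p)\varphi(t)\big)$$

has zero divergence. So does $\varphi(p)\varphi(t)J$.

Since $M(0)=\sqrt{\pi/2}$, the first component of $V-J$ tends to $(1\mp\lambda)t$ as $p\to0^\pm$. After multiplication by the density of $\mu_0$, both limits equal $(1-\lambda^2)t\varphi(0)\varphi(t)$. The boundary terms therefore cancel when we integrate by parts on the two half-planes. Hence

$$\int\nabla f^{\mathsf T}(V-J)\,d\mu_0=0$$

for every smooth compactly supported $f$. Applying this to $f\circ O_\tau$ gives

$$\frac d{d\tau}\int f\,d\mu_\tau=\int\nabla(f\circ O_\tau)^{\mathsf T}J\,d\mu_0=\int\nabla f^{\mathsf T}V_\tau\,d\mu_\tau, \tag{8}$$

where $V_\tau(b)=O_\tau V(O_{-\tau}b)$.

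### B. Moments of the Displacement

Under $\mu_0$, the variable $|p|$ is half-normal and $t$ is an independent standard normal variable. Thus

$$\mathbb E\,VV^{\mathsf T}=\frac{2\lambda^2}{\pi}\operatorname{diag}\big(\mathbb EM(|p|)^2,\ 1\big).$$

The identity $M'=pM-1$ implies $(\varphi MM')'=\varphi(M^2+M'^2)$. Therefore

$$\mathbb EM(|p|)^2\le2\int_0^\infty\varphi(M^2+M'^2)\,dp=-2\varphi(0)M(0)M'(0)=1,$$

and $\mathbb E\,VV^{\mathsf T}\preceq(2\lambda^2/\pi)I$. Since $M\le\sqrt{\pi/2}$ on $[0,\infty)$ and $\mathbb E(1+\pi t^2/2)^2<12$, we also have $\mathbb E\|V\|^4\le12(2\lambda^2/\pi)^2$.

By (8) and Lemma 3, there is a random path with $b(\tau)\sim\mu_\tau$ and displacement

$$W=b(0)-b(\beta)=-\int_0^\beta V_\tau(b(\tau))\,d\tau.$$

Jensen's inequality and the choice of $\beta$ give

$$\mathbb E\,WW^{\mathsf T}\preceq\frac{2\lambda^2\beta^2}{\pi}I=(1-\gamma)^2\nu^2I,\qquad \mathbb E\|W\|^4\le12\nu^4. \tag{9}$$

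### C. Indistinguishable Signals

Write $x_\pm=e_0\cos\beta\pm e\sin\beta$ with $e_0,e$ orthonormal. Apply the coupling $(b(\beta),b(0))$ in the basis $(e_0,\pm e)$, leaving the other coordinates unchanged. This couples each of $P_{x_\pm}$ with $P_{e_0}$. By Lemma 5, the resulting data $(A',y)$ have the same law under both signals.

The matrix $\Sigma=\Delta^{\mathsf T}\Delta/m$ is an average of $m$ independent copies of $WW^{\mathsf T}$. By (9) and Chebyshev's inequality,

$$\mathbb P\{\|\Sigma-\mathbb E\Sigma\|_F>\gamma\nu^2\}\le\frac{12}{\gamma^2m}.$$

Outside this event, $\|\Delta\|^2/m\le((1-\gamma)^2+\gamma)\nu^2\le\nu^2$.

Every output is at distance at least $\sin\beta$ from one of $x_\pm$. Under the common law of the data, one of these two events has probability at least $1/2$. Enforcing the budget reduces this probability by at most $12/(\gamma^2m)$.

Finally, every point in the range of the stated generator lies on the ray through one of $x_\pm$. Its distance from the other signal is at least $\sin2\beta$, and the same argument applies. ∎

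## Appendix F: Proof of Corollary 1

The assumptions give $K\asymp K_0$, $2e^{-K}\le1/3$, and $\mathcal R(K_0)\le3$. Theorems 1 and 2 therefore give $\mathcal E^*\asymp\mathcal R(K_0)$. Proposition 1 gives the upper bound on $\mathcal E_{\rm cor}$, and $\mathcal E_{\rm cor}\ge\mathcal E^*\ge c\nu/\lambda$.

For the remaining lower bound on $\mathcal E_{\rm cor}$, take $U$ and $k$ from Appendix B, and set

$$\theta=\frac{1}{2\lambda}\sqrt{\frac km},\qquad G(z)=\big(1,\ \theta U(z)/\sqrt k,\ 0\big),\qquad x^*=G(0),\qquad\Delta=0.$$

This generator is in the class because $\theta/\sqrt k\le1$. Let $\zeta'$ consist of the $k$ coordinates of $\zeta$, from Appendix D, that correspond to $U$. They are independent $\mathcal N(0,2\pi\theta^2/k)$ variables, since $y$ is independent of the corresponding columns of $A$.

The variable $\|\zeta'\|_1/\sqrt k$ has mean $2\theta$ and variance at most $2\pi\theta^2/k$. By Chebyshev's and Markov's inequalities, with probability at least $1-2\pi/64-2\pi/25>1/2$,

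$$\|\zeta'\|_1/\sqrt k\ge\theta,\qquad\|\zeta'\|\le5\theta.$$

Up to a constant, the objective at $(1,u,0)$ is $\|u\|^2-2u^{\mathsf T}\zeta'$. At $u=\theta\operatorname{sign}(\zeta')/\sqrt k$, it is at most $-\theta^2$. Every minimizer therefore has $\|u\|\ge\theta/10$, which proves $\mathcal E_{\rm cor}\ge c\lambda^{-1}\sqrt{K_0/m}$.

In the limiting regime, $m\to\infty$. Apply Theorem 3 with $\gamma=m^{-1/4}$, passing the two nonnegative hidden values through additional ReLU layers to reach depth $d$. Together with Proposition 1, this gives

$$(1-o(1))\sqrt{2\pi}\,\nu/\lambda\le\mathcal E^*\le\mathcal E_{\rm cor}\le(1+o(1))\sqrt{2\pi}\,\nu/\lambda.\qquad∎$$
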